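# Sharp Approximation Bounds for Gated ReLU Relaxations of Two-Layer Networks: Beyond Cone Decompositions

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how well the gated ReLU relaxation approximates weight-decay training of a two-layer ReLU network on $n$ examples in $\mathbb R^d$. Mishkin, Sahiner and Pilanci (2022) bound the gap using condition numbers of submatrices of the data. We identify the optimal constant in their theorem and show that it is controlled by the angles between pairs of examples. For Gaussian data with $d\le n\le \mathrm{poly}(d)$, we prove that the constant is $\Theta((n/d)^{1/3})$. This removes the $\sqrt{\log n}$ factor from the previous bound for $n\asymp d$. For every $4\le d\le n$, we show that the constant is $(n/d)^{1/3}n^{1/(d-1)+o(1)}$. The upper bounds hold simultaneously for all labels, losses and regularization strengths. Cone decompositions cannot attain these rates, so we decompose each gated neuron across many cones.

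## 1. Introduction

Training a two-layer ReLU network with weight decay is a non-convex problem. For wide networks it is equivalent to a group lasso with one cone constraint per activation pattern (Pilanci & Ergen, 2020). Dropping the constraints gives the *gated ReLU* problem, which is better suited to first-order methods.

Let $p^*$ and $d^*$ be the optimal values of the ReLU and gated problems, and let $u^*$ solve the latter. The main approximation result of Mishkin et al. (2022, Theorem 3.7) is
$$d^*\le p^*\le d^*+2\lambda\kappa\sum_i\|u_i^*\|_2. \tag{1}$$
Its proof takes $\kappa$ to be the largest condition number of a row submatrix of the data, and splits each $u_i^*$ into two vectors of the same cone. Cones are narrow when $n\gg d$, so this split is expensive.

In contrast, we allow the split to leave the cone and then repair the few predictions that change. Write $\Gamma$ for the best constant that can replace $1+2\kappa$. Our main contributions are the following:

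- A bound $\Gamma=O(n\sqrt d\log(n)/\delta)$ for arbitrary data, where $\delta$ is the smallest sine of an angle between two examples. For each fixed $d\ge3$ this is worst-case optimal up to the logarithm.
- A bound $\Gamma=O((n/d)^{1/3})$ for polynomially many examples satisfying deterministic spread conditions, with a matching lower bound for Gaussian data.
- The exact exponent of $\Gamma$ for Gaussian data in every dimension. For fixed $d\ge4$ it is $\frac13+\frac1{d-1}$.

### 1.1 Related Work

**Gated ReLU Networks**: Fiat et al. (2019) introduced the model. Mishkin et al. (2022) related it to ReLU networks through cone decompositions, and Dwaraknath et al. (2023) interpreted it as multiple kernel learning.

**Approximation Guarantees**: The closest work is by Kim & Pilanci (2024), who study Gaussian data with $n/d$ fixed. For squared loss and small enough $\lambda$, their bounds combine to give $p^*\le O(\sqrt{\log n})\,d^*$. We obtain $O(1)$ in that regime and find the dependence on $n/d$. They also analyze sub-sampled patterns and running time, which we do not. Wang & Pilanci (2023) study hardness of approximation.

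**Low-Norm Interpolation**: Bubeck et al. (2020) approximately memorize polynomially many incoherent points with near-optimal total weight. We borrow several ideas from them: difference quotients of neurons, label-dependent perturbations of random neurons, iteration on residuals, Hadamard powers of the Gram matrix, and Rademacher lower bounds. Our lower bound in fixed dimension uses local polynomial reproduction (Wendland, 2004) in a multi-level scheme resembling sparse grids (Smolyak, 1963).

## 2. Convex Reformulations

Let $X\in\mathbb R^{n\times d}$ have non-zero rows $x_j$, with $n,d\ge2$. Let $\mathcal L\ge0$ be a convex loss and let $\lambda>0$. Each activation pattern $D_i=\mathrm{diag}(\mathbb 1(Xg_i\ge0))$ has a cone $\mathcal K_i=\{w:(2D_i-I)Xw\ge0\}$. Let $\mathcal D$ be the set of *non-singular* patterns, those whose cone has an interior point. The two problems are
$$p^*=\min_{v_i,w_i\in\mathcal K_i}\mathcal L\Big(\sum_{D_i\in\mathcal D}D_iX(v_i-w_i),y\Big)+\lambda\sum_i(\|v_i\|_2+\|w_i\|_2),\tag{C-ReLU}$$
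$$d^*=\min_{u}\mathcal L\Big(\sum_{D_i\in\mathcal D}D_iXu_i,y\Big)+\lambda\sum_i\|u_i\|_2.\tag{C-GReLU}$$
The value $p^*$ is also the optimum of weight-decay training at width at least $n+1$ (Pilanci & Ergen, 2020; Mishkin et al., 2022).

### 2.1 The Optimal Approximation Constant

The cost of producing predictions $y$ with a ReLU network is
$$\|y\|_R=\inf\Big\{\sum_l\|w_l\|_2:\ y=\sum_l\pm(Xw_l)_+\Big\}.$$
The largest cost of a gated neuron is
$$\Gamma(X)=\max_{D\in\mathcal D,\ \|u\|_2=1}\|DXu\|_R .$$

**Proposition 2.1.** *For all $y$, $\mathcal L$ and $\lambda$,*
$$d^*\le p^*\le d^*+\lambda(\Gamma(X)-1)\sum_i\|u_i^*\|_2\le\Gamma(X)\,d^*.\tag{2}$$
*For squared loss, $\sup_{y\ne0,\lambda>0}p^*/d^*=\Gamma(X)$.*

Thus (1) gives $\Gamma\le1+2\kappa$, and any better bound on $\Gamma$ improves (1).

Rescaling rows by positive numbers does not change $\Gamma$, so **rows have unit norm** unless stated otherwise. We write
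$$\rho_{ij}=x_i^\top x_j,\qquad \alpha=n/d,\qquad \ell=\log(e\alpha),\qquad k=\log n/\log d.$$
The letters $c,C$ denote positive constants that may change from line to line.

## 3. Approximating ReLU by Cross-Cone Decompositions

This section gives deterministic bounds on $\Gamma$. All proofs are in the appendices. For unit vectors $g,u$ and $h\in(0,1]$, define the *boundary set*
$$W(g,u,h)=\{j:|x_j^\top g|\le h|x_j^\top u|\}.$$

**Proposition 3.1.** *If $D=\mathrm{diag}(\mathbb 1(Xg\ge0))$, then*
$$DXu=\frac{(X(g+hu))_+-(Xg)_+}{h}+\bar y,$$
*where $\bar y$ is supported on $W(g,u,h)$ and $|\bar y_j|\le|x_j^\top u|$. Hence $\|DXu\|_R\le3/h+\|\bar y\|_R$.*

If $g+hu$ stays in the cone of $g$, this is a cone decomposition. We take $h$ much larger and fit $\bar y$ using other neurons.

### 3.1 Arbitrary Data

Let $\delta_j=\min_{i\ne j}(1-\rho_{ij}^2)^{1/2}$ and $\delta=\min_j\delta_j$. Assume no two rows are parallel, so that $\delta>0$.

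**Proposition 3.2.** *If $\delta\le s\le1$ and $y$ is supported on $\{j:\delta_j\ge s\}$, then*
$$\|y\|_R\le C\sqrt d\,\log(2ns/\delta)\,\min\{s^{-1}\|y\|_1,\ s^{-3/2}\|y\|_2\}.$$

**Theorem 3.3.** *For every such $X$,*
$$\max_{i\ne j}\frac1{\|x_i-x_j\|_2}\le\Gamma(X)\le\frac{Cn\sqrt d\log(2n)}{\delta}.$$
*For all $n,d\ge3$, there are datasets with arbitrarily small $\delta$ and $\Gamma(X)\ge(n-2)/(3\delta)$.*

The largest condition number of a two-row submatrix lies in $[1/\delta,2/\delta]$. Up to a polynomial factor, (1) therefore holds with two-row submatrices only. Larger submatrices can be arbitrarily worse. For rows proportional to $e_1$, $e_2$ and $(1,1,\epsilon)$, we have $\kappa\to\infty$ as $\epsilon\to0$, while $\delta\ge1/\sqrt2$.

### 3.2 Well-Spread Data

The bound improves greatly when the examples are incoherent and boundary sets are small.

**Definition 3.4.** For $L\ge1$ and $n\ge d$, the matrix $X$ is *$L$-spread* if:

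1. $|\rho_{ij}|\le\mu:=L\sqrt{\log n/d}$ for $i\ne j$.
2. $\|X_SX_S^\top-I\|\le L(\sqrt{\eta_s}+\eta_s)$ whenever $|S|=s$, where $\eta_s=s\log(en/s)/d$.
3. $\sum_{i\in S,j\in T}\rho_{ij}^2\le L|T|$ for disjoint $S,T$ with $|S|\le d$ and $|T|=\lceil\log n\rceil$.
4. $\sum_{j\in W(g,u,h)}\min\{(x_j^\top u)^2,b\}\le L(\alpha h+bd\ell)$ for all unit $g,u$, all $h\in(0,1]$ and all $b>0$.

**Theorem 3.5.** *If $X$ is $L$-spread, $d\ge d_0(L)$ and $n\le\exp(d^{1/50})$, then $\Gamma(X)\le C_L\,k^{22}(n/d)^{1/3}$.*

The exponent balances two costs. The difference quotient costs $1/h$, and the repair costs about $\sqrt{\alpha h}$.

## 4. Sharp Bounds for Random Data

We call $X$ *random* if $2\le d\le n$ and its rows are i.i.d. from a rotation-invariant law with no atom at zero, such as $\mathcal N(0,I)$. On such data, cone decompositions lose a factor nearly linear in $n/d$.

**Proposition 4.1.** *For random $X$, the following holds with probability at least $1-1/n$. For every non-singular cone $\mathcal K$ there is a unit vector $u$ such that all decompositions $u=v-w$ with $v,w\in\mathcal K$ satisfy $\|v\|_2+\|w\|_2\ge c\alpha/\ell$.*

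Mishkin et al. (2022, Proposition 3.6) provide a decomposition of norm at most $1+2\kappa$, so $1+2\kappa\ge c\alpha/\ell$ as well. Our main result gives the true size of the gap.

**Theorem 4.2.** *Let $X$ be random. The optimal constant in (2) satisfies the following.*

*(a) With probability at least $1-C/n-3e^{-cd}$,*
$$c\,(n/d)^{1/3}\le\Gamma(X)\le C\,k^{C}n^{9/d}\,(n/d)^{1/3},$$
*where $c,C$ are absolute. In particular, $\Gamma(X)=\Theta((n/d)^{1/3})$ when $n\le d^{O(1)}$.*

*(b) If $n\to\infty$ and $d=d(n)\in[4,n]$ is arbitrary, then in probability*
$$\Gamma(X)=(n/d)^{1/3}\,n^{\frac1{d-1}+o(1)}.$$
*For $d\in\{2,3\}$, instead, $\Gamma(X)=n^{\frac2{d-1}+o(1)}$.*

The lower bound in (a) needs neither adversarial labels nor vanishing regularization. Take $\mathcal N(0,I)$ rows, squared loss, and the labels $y_j=x_{j2}\mathbb 1(x_{j1}\ge0)$. The proof shows that $p^*\ge c\alpha^{1/3}d^*$ for every $\lambda\le cd\alpha^{1/3}$.

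## 5. Conclusion

The gap between ReLU and gated ReLU training can be far smaller than cone decompositions suggest. On random data we found its order for polynomial sample sizes and its exponent in every dimension. Our results concern optimal values over all non-singular patterns, and we did not optimize the power of $k$. Turning cross-cone decompositions into a practical solver is left to future work.

## A. Convex Reformulations: Proofs

The function $\|\cdot\|_R$ is the gauge of the compact convex set $\mathrm{conv}\{\pm(Xw)_+:\|w\|_2\le1\}$. It therefore satisfies Jensen's inequality, and
$$\|y\|_R=\sup\{z^\top y:M(z)\le1\},\qquad M(z):=\max_{\|w\|_2\le1}|z^\top(Xw)_+|.\tag{3}$$

**Proof of Proposition 2.1.** The non-singular cones cover $\mathbb R^d$, and $(Xw)_+=D_iXw$ on $\mathcal K_i$. Neurons with the same cone and sign can be merged without increasing the cost. Hence
$$p^*=\min_{\hat y}\mathcal L(\hat y,y)+\lambda\|\hat y\|_R.$$
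Setting $u_i=v_i-w_i$ gives $d^*\le p^*$. Taking $\hat y=\sum_iD_iXu_i^*$ gives the second inequality in (2).

A unit $w$ maximizing $\|(Xw)_+\|_2$ has $\|(Xw)_+\|_R=1$, so $\Gamma\ge1$. The third inequality now follows from $\lambda\sum_i\|u_i^*\|_2\le d^*$.

For sharpness, let $y=DXu$ attain $\Gamma$, so that $d^*\le\lambda$. If $M(z)\le1$, then
$$p^*\ge\min_{\hat y}\tfrac12\|\hat y-y\|_2^2+\lambda z^\top\hat y=\lambda z^\top y-\tfrac12\lambda^2\|z\|_2^2.\tag{4}$$
Divide by $\lambda$, let $\lambda\to0$, and apply (3). ∎

## B. Cross-Cone Decompositions: Proofs

Below, $Z$ is a standard normal variable and $H_m$ are the orthonormal Hermite polynomials. We use three standard facts:

- For standard normals $Z,Z'$ with correlation $\rho$, $\mathbb E H_m(Z)H_{m'}(Z')=\rho^m\mathbb 1(m=m')$.
- The Hermite coefficients $a_m$ of $t_+$ satisfy $a_m^2\asymp m^{-5/2}$ for even $m\ge2$.
- The squared Hermite coefficients of $\mathbb 1(t>0)$ are of order $m^{-3/2}$ for odd $m$.

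**Proof of Proposition 3.1.** The $j$-th entry of the difference quotient is
$$x_j^\top u\int_0^1\mathbb 1\big(x_j^\top(g+thu)>0\big)\,dt.$$
The integral lies in $[0,1]$, and it equals $D_{jj}$ when $j\notin W(g,u,h)$. ∎

**Proof of Proposition 3.2.** Put $\Lambda=\log(2ns/\delta)$.

*The $\ell_1$ bound.* Let $M(z)\le1$ and $\delta_j\ge s$. For $g$ standard Gaussian on $x_j^\perp$, set
$$F(t)=\mathbb E\,z^\top(X(g+tx_j))_+=z_jt_++\sum_{i\ne j}z_i\,\mathbb E\Big(\sqrt{1-\rho_{ij}^2}\,Z+\rho_{ij}t\Big)_+.$$
Let $\chi(t)=\cos(\omega t/s)e^{-t^2/(2s^2)}$ with $\omega^2=4\Lambda$. Since $|F(t)|\le\sqrt d+|t|$, we have $|\int F\chi''|\le C\sqrt d\,\Lambda/s$.

Integrate by parts twice. The first term of $F$ contributes $z_j$. Term $i$ contributes zero if $\rho_{ij}=0$. Otherwise it contributes $z_i|\rho_{ij}|\,\mathbb E\chi(asZ)$, where $a=(1-\rho_{ij}^2)^{1/2}/(s|\rho_{ij}|)\ge1$. Moreover,
$$\mathbb E\chi(asZ)=(1+a^2)^{-1/2}\exp\Big(-\frac{\omega^2a^2}{2(1+a^2)}\Big)\le e^{-\Lambda}.$$
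Therefore
$$|z_j|\le C\sqrt d\,\Lambda/s+\frac{\delta}{2s}\|z\|_\infty.$$
Taking $s=\delta$ and maximizing over $j$ gives $\|z\|_\infty\le C\sqrt d\log(2n)/\delta$. Substituting this back gives $|z_j|\le C\sqrt d\,\Lambda/s$ for general $s$. Now apply (3).

*The $\ell_2$ bound.* Let $m_0$ be the least even integer with $m_0\ge4\Lambda/s^2$, and let $\mathcal M$ be the set of even integers in $[m_0,2m_0]$. For $j\in\operatorname{supp}y$, $i\ne j$ and $m\in\mathcal M$, we have $|\rho_{ij}|^m\le e^{-2\Lambda}$. With $g\sim\mathcal N(0,I)$, define
$$P=\frac1{|\mathcal M|}\sum_{m\in\mathcal M}\frac1{a_m}\sum_jy_jH_m(x_j^\top g),\qquad \hat y=\mathbb E[P\,(Xg)_+].$$
Orthogonality gives $\mathbb EP^2\le Cm_0^{3/2}\|y\|_2^2$, so $\|\hat y\|_R\le C\sqrt d\,m_0^{3/4}\|y\|_2$.

Also $\hat y_i=|\mathcal M|^{-1}\sum_{m,j}y_j\rho_{ij}^m$, whence
$$\|y-\hat y\|_1\le n^{3/2}e^{-2\Lambda}\|y\|_2\le(\delta/s)\|y\|_2.$$
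Fit $y-\hat y$ using the $\ell_1$ bound at scale $\delta$. ∎

**Proof of Theorem 3.3.** The upper bound follows from Proposition 3.2 and $\|DXu\|_1\le n$.

For the lower bound, take $z=e_i-e_j$, so that $M(z)\le\|x_i-x_j\|_2$. Some non-singular $D$ activates $i$ but not $j$, and then $z^\top DXx_i=1$.

For the last claim, use the unnormalized rows $x_j=(1,j\theta,(-1)^j\theta/(4n))$, padded with zeros, where $0<\theta\le1/n$. Then $\theta/3\le\delta\le2\theta$. The gate $e_3$ and weight $e_1$ give $y_j=\mathbb 1(j\text{ even})$, whose absolute second differences in $j$ sum to $2(n-2)$.

For a neuron $w$, the same sum is at most $\theta|w_2|+\theta|w_3|$. Indeed, $(w_1+w_2j\theta)_+$ is convex in $j$, and the third coordinate changes each entry by at most $\theta|w_3|/(4n)$. Hence $\Gamma\ge(n-2)/\theta\ge(n-2)/(3\delta)$. ∎

## C. Well-Spread Data: Proofs

Assume the hypotheses of Theorem 3.5, so that $k\le\log n\le d^{1/50}$. Constants may depend on $L$, and $d$ is large.

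Let $q=\lceil8k\rceil$, and let $K$ be the least odd integer with $K\ge4kq+q$. Let $g\sim\mathcal N(0,I)$ and $g_i=x_i^\top g$.

A function has *order $m$* if it is orthogonal, under the Gaussian measure, to all polynomials of degree less than $m$. The operator $O_\rho\varphi(s)=\mathbb E\varphi(\rho s+\sqrt{1-\rho^2}Z)$ satisfies $O_\rho H_m=\rho^mH_m$.

**Lemma C.1.** *If $\varphi$ has order $K-q$ and $b\in\mathbb R^n$, then $\|\sum_ib_i\varphi(g_i)\|_{L^{2q}}\le4q\|\varphi\|_\infty\|b\|_2$.*

*Proof.* Let $p=2q$ and $\|\varphi\|_\infty=\|b\|_2=1$. Expand the $p$-th moment. Grouping by set partitions, the tuples in which every index repeats contribute at most $p^p$.

Suppose instead that $i$ occurs once. The other distinct rows in the tuple have Gram matrix at least $I/2$, because $p\mu\le1/2$. The projection of $x_i$ onto their span thus has norm $\rho\le\sqrt{2p}\,\mu\le d^{-1/4}$. Conditioning on the projection of $g$ onto that span bounds the expectation of the product by
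$$\|O_\rho\varphi\|_{L^2}\le\rho^{K-q}\le n^{-q}.$$
Since $\|b\|_1^p\le n^q$, these tuples contribute at most $1$. ∎

The next lemma adapts the construction of Bubeck et al. (2020) to exact fitting without biases.

**Lemma C.2.** *For all $y$, $\|y\|_R\le Ck^{22}\max\{\|y\|_2,\sqrt d\,\|y\|_\infty\}$.*

*Proof.* Let $\mathcal Q=\{y:\|y\|_\infty\le1,\ \|y\|_2\le\sqrt d\}$. For each $y\in\mathcal Q$ we find $\hat y$ with $\|\hat y\|_R\le Ck^{22}\sqrt d$ and $y-\hat y\in\mathcal Q/2$. Iterating on the residual then proves the lemma.

*Step 1: splitting the labels.* Let $\sigma_j^2(y)=\sum_{i\ne j}y_i^2\rho_{ij}^2$ and $t=\lceil\log n\rceil$, and note that $t\mu^2\le1$. The vector $(y_i^2)$ is a convex combination of indicators of sets of size at most $d$. Conditions 1 and 3 therefore give, whenever $|T|=t$,
$$\sum_{j\in T}\sigma_j^2(y)\le t^2\mu^2+Lt\le2Lt.$$
So fewer than $t$ indices have $\sigma_j^2(y)>2L$. Split $y$ into its restrictions to these indices and to their complement. The first part has $\sigma_j^2\le t\mu^2\le1$ everywhere, so each part has $\sigma_j^2\le2L$ on its own support.

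It now suffices to treat one part, again called $y$, and to achieve
$$|\hat y_j-y_j|\le|y_j|/4+1/(8n)\quad\text{for all }j.\tag{5}$$

*Step 2: a filtered neuron.* Define
$$\mathcal P=\frac1{2K}\sum_{l=0}^{2K-1}(-1)^lO_{\cos(\pi l/K)}.$$
If $S_m$ is a simple random walk, then $\cos^m\theta=\mathbb Ee^{\mathrm i\theta S_m}$. Hence $\mathcal PH_m=\Pr(S_m\equiv K\bmod 2K)\,H_m$, and every function in the range of $\mathcal P$ has order $K$. Set
$$f(t)=\mathbb E(t+Z/K)_+,\qquad G(\cdot,t)=\mathcal P[f(\cdot+t)],\qquad \psi=\partial_tG(\cdot,0),\qquad\gamma=\mathbb E\psi(Z)^2.$$
We have $f'(t)=\Pr(Z\le Kt)$. Thus $|f'|\le1$, and Fourier inversion gives $|f^{(m+1)}|\le(Km)^m$ for $m\ge1$. With $B=Kq$, it follows that for $1\le m\le q$,
$$|\psi|\le1,\qquad|\partial_t^2G|\le K,\qquad|\psi^{(m)}|\le B^m,\qquad|\partial_t^mG|\le B^q.$$
Each $\partial_t^mG(\cdot,t)$ has order $K$, including $m=0$. By Gaussian integration by parts, $\psi^{(m)}$ has order $K-m$.

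Finally, $f'=O_\rho\mathbb 1_{(0,\infty)}$ with $\rho^2=K^2/(K^2+1)$. At the odd degree $m=K^2$ we have $\rho^{2m}\ge1/e$ and, by Stirling's formula, $\Pr(S_m=K)\ge c/K$. This single Hermite coefficient gives $\gamma\ge cK^{-5}$.

*Step 3: the network.* Let $\epsilon=\gamma/(12K\sqrt L)$, so that $(\epsilon\gamma)^{-1}\le CK^{11}\le Ck^{22}$. Define
$$v=\epsilon\sum_iy_i\psi(g_i)x_i,\qquad\hat y_j=(\epsilon\gamma)^{-1}\,\mathbb E\,G(g_j,x_j^\top v).$$
For $i\ne i'$ we have $|\mathbb E\psi(g_i)\psi(g_{i'})|\le\mu^K\le1/n$, so $\mathbb E\|v\|_2^2\le2\epsilon^2d$.

The vector $\epsilon\gamma\hat y$ is a signed average of neurons with weights $g\cos\theta+g'\sin\theta+g''/K+v$, where $g',g''$ are independent copies of $g$. Hence $\|\hat y\|_R\le5\sqrt d/(\epsilon\gamma)$, as required.

Write $x_j^\top v=\epsilon(y_j\psi(g_j)+N_j)$, where $N_j=\sum_{i\ne j}y_i\rho_{ij}\psi(g_i)$. On the support of $y$ we have $\mathbb EN_j^2\le2\sigma_j^2\le4L$. The mean value theorem gives
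$$\big|G(g_j,x_j^\top v)-G(g_j,\epsilon N_j)-\epsilon y_j\psi(g_j)^2\big|\le K\epsilon^2|y_j|(1+|N_j|).$$
Taking expectations,
$$|\hat y_j-y_j|\le|y_j|/4+(\epsilon\gamma)^{-1}|\mathbb EG(g_j,\epsilon N_j)|.$$
Since $k^{22}\le d^{0.44}$, (5) follows once we show that $|\mathbb EG(g_j,\epsilon N_j)|\le2n^{-2}$ for every $j$.

*Step 4: the cross terms.* Write $g=sx_j+g_\perp$, and regard $N_j=N(s)$ as a function of $s$ for fixed $g_\perp$. Then
$$N^{(m)}(s)=\sum_{i\ne j}y_i\rho_{ij}^{m+1}\psi^{(m)}(g_i).$$
Lemma C.1 and $\mu\sqrt d\ge1$ give, for $1\le m\le q$,
$$\|N^{(m)}(s)\|_{L^{2q}}\le4qB^m\mu^{m+1}\sqrt d\le(4qB\mu^2\sqrt d)^m.\tag{6}$$

Let $s_0$ be an independent standard normal. Put $s_\tau=(1-\tau)s_0+\tau s$ and $F(\tau)=\mathbb EG(s,\epsilon N(s_\tau))$. We must bound $F(1)$. Faà di Bruno's formula gives
$$F^{(m)}(\tau)=\sum_\pi\mathbb E\Big[(s-s_0)^m\,\epsilon^{|\pi|}\,\partial_t^{|\pi|}G(s,\epsilon N(s_\tau))\prod_{b\in\pi}N^{(|b|)}(s_\tau)\Big],$$
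where $\pi$ ranges over set partitions of $[m]$. At $\tau=0$, integrate over $s$ first. Since $G$ and its $t$-derivatives have order $K$, we get $F^{(m)}(0)=0$ for $0\le m<q$.

For $m=q$ there are at most $q^q$ partitions, and $\|(s-s_0)^q\|_{L^2}\le(2\sqrt q)^q$. The variance of $s_\tau$ lies in $[1/2,1]$, so its density is at most $\sqrt2$ times the standard one. Hölder's inequality and (6) now give
$$|F^{(q)}(\tau)|\le2\big(8q^{5/2}B^2\mu^2\sqrt d\big)^q\le2\big(Ck^{9}d^{-1/2}\log n\big)^q\le2d^{-q/4}\le2n^{-2}.$$
Taylor's theorem yields $|F(1)|\le2n^{-2}$. ∎

Large entries need a separate argument, in which we can afford a loss.

**Lemma C.3.** *For all $y$, $\|y\|_R\le Ck^{22}\alpha^{1/4}\|y\|_2$.*

*Proof.* It suffices to fit each $y\ge0$ with $\|y\|_2\le1$ to Euclidean error $1/4$ at the stated cost. We then treat positive and negative parts separately and iterate.

Let $\beta=C_0\alpha^{1/4}$ and $\tau=\beta/\sqrt d$. If $\tau\ge1$, apply Lemma C.2 directly. Otherwise let $s=\lfloor\tau^{-2}\rfloor$. Then $\eta_{2s}\le2\beta^{-2}\log(e\alpha\beta^2)$. For large $C_0$, condition 2 gives $\|X_TX_T^\top-I\|\le1/4$ whenever $|T|\le2s$.

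Let $S$ index the $s$ largest entries of $y$, so that all other entries are at most $\tau$. Write $y_S$ for $y$ with the entries outside $S$ set to zero. Put $v=X^\top y_S$, which has norm at most $2$. Let $T$ consist of $S$ and the $s$ indices outside $S$ with the largest $|x_j^\top v|$. Then
$$\|(Xv)_T-y_S\|_2\le1/4,\qquad|x_j^\top v|\le1/(4\sqrt s)\le\tau\quad(j\notin T).$$
By condition 2, the $i$-th largest value of $(x_j^\top v)^2$ is at most $C(1/i+\log(en/i)/d)$. Squaring and summing over $i>s$ gives
$$\sum_{j\notin T}(x_j^\top v)^4\le C(\tau^2+n/d^2).$$

The function $\phi(t)=\mathbb E|t+\tau Z|-\mathbb E|\tau Z|$ satisfies $0\le\phi(t)\le t^2/\tau$ and $0\le|t|-\phi(t)\le\tau$. Since $\phi(Xv)=\mathbb E|X(v+\tau g)|-\mathbb E|\tau Xg|$, we have $\|\phi(Xv)\|_R\le C\beta$.

Let $e=y_S-|Xv|_T$. Because $y\ge0$, we have $\|e\|_2\le1/4$. The remainder
$$y-e-\phi(Xv)=y_{S^c}+(|Xv|-\phi(Xv))_T-\phi(Xv)_{T^c}$$
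has entries of size at most $2\tau$ and Euclidean norm at most $C(1+\sqrt\alpha/\beta)$. Lemma C.2 fits it at cost $Ck^{22}\alpha^{1/4}$. ∎

**Proof of Theorem 3.5.** Apply Proposition 3.1 with $h=\alpha^{-1/3}$. Let $S$ index the $d$ largest values of $|x_j^\top u|$. Condition 2 gives $\|\bar y_S\|_2^2\le C\ell$, and $(x_j^\top u)^2\le C\ell/d$ for $j\notin S$. Condition 4 then gives $\|\bar y_{S^c}\|_2^2\le C(\alpha h+\ell^2)$. Using Lemma C.3 on $S$ and Lemma C.2 on $S^c$,
$$\|DXu\|_R\le3/h+Ck^{22}\big(\alpha^{1/4}\sqrt\ell+\sqrt{\alpha h}+\ell\big)\le Ck^{22}\alpha^{1/3}.\qquad∎$$

## D. Random Data: Proofs

By scale invariance, we may take the rows to be uniform on the sphere or standard Gaussian, as convenient.

We use the relative VC inequalities (Boucheron et al., 2005, Theorem 5.1) together with Sauer's lemma, in the following form. Fix $m$. With probability at least $1-1/n$, every Boolean combination $A$ of $m$ affine half-spaces satisfies
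$$\tfrac12n\Pr(A)-C_md\ell\le\#\{j:x_j\in A\}\le2n\Pr(A)+C_md\ell.\tag{7}$$
The sine of the angle between two rows has density proportional to $s^{d-2}(1-s^2)^{-1/2}$. The second factor is increasing, so
$$\Pr\big((1-\rho_{ij}^2)^{1/2}\le s\big)\le s^{d-1}.\tag{8}$$

**Proof of Proposition 4.1.** Take $g$ in the interior of $\mathcal K$ and a unit vector $u\perp g$. For non-zero $v\in\mathcal K$, the set $\{x:(x^\top g)(x^\top v)<0\}$ contains no example. Its probability is $\angle(g,v)/\pi$, so (7) gives $|u^\top v|\le C(\ell/\alpha)\|v\|_2$. Apply this to both terms of $1=u^\top v-u^\top w$. ∎

### D.1 Proof of Theorem 4.2(a)

**Boundary sets.** Let $(R,\varphi)$ be the polar coordinates of the projection of a unit row $x$ onto a plane containing $g$ and $u$, with $\varphi$ measured from $g$. They are independent, $\varphi$ is uniform, and $\mathbb ER^2=2/d$. Membership in the boundary set implies $|\cos\varphi|\le h$. Thus $\mathbb E[(x^\top u)^2\mathbb 1_W]\le2h/d$.

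Apply (7) to the sets $\{x:|x^\top g|\le h|x^\top u|,\ (x^\top u)^2>t\}$ and integrate over $t\in[0,b]$. This proves condition 4 for all $n\ge d$.

**Upper bound when $d\ge d_0$ and $n\le\exp(d^{1/50})$.** We check conditions 1–3 with an absolute $L$. Each check fails with probability $O(1/n)$. Write $x_j=\zeta_j/\|\zeta_j\|_2$ with $\zeta_j$ standard Gaussian. All the norms $\|\zeta_j\|_2$ lie within $C\sqrt{\log n}$ of $\sqrt d$.

Condition 1 follows from $\Pr(|\rho_{ij}|>t)\le2e^{-dt^2/2}$.

For condition 2, the singular values of an $s\times d$ Gaussian matrix lie within $\sqrt s+t$ of $\sqrt d$ with probability at least $1-2e^{-t^2/2}$ (Davidson & Szarek, 2001). Take $t^2=4s\log(en/s)$ and a union bound over $S$. Normalizing the rows only changes the constant, since $\eta_s\ge\log n/d$. For $s>d$, the zero eigenvalues are harmless because $\eta_s\ge1$.

For condition 3, let $t=|T|$ and let $\Pi_T$ be the projection onto the span of the rows in $T$. Condition 1 gives $\|X_T\|^2\le2$, so
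$$\sum_{i\in S,j\in T}\rho_{ij}^2\le\frac4d\sum_{i\in S}\|\Pi_T\zeta_i\|_2^2.$$
Given $X_T$, the last sum is chi-squared with at most $dt$ degrees of freedom. It exceeds $20dt$ with probability at most $e^{-4dt}$, and there are at most $e^{3dt}$ pairs $(S,T)$. Theorem 3.5 now applies.

**Upper bound in the remaining range.** Here $d\le Ck^{100}$ and $\log n\le Ck^2$. By (8), $\delta\ge n^{-3/(d-1)}$ with probability at least $1-1/n$, and then $\delta^{-3/2}\le n^{9/d}$. Condition 4 with $b=1$ and $h=\alpha^{-1/3}$ gives $\|\bar y\|_2\le C\sqrt d\,\alpha^{1/3}$. Propositions 3.1 and 3.2 yield
$$\Gamma\le Cd\log(2n)\,n^{9/d}\alpha^{1/3}\le Ck^Cn^{9/d}\alpha^{1/3}.$$

**Lower bound.** Use Gaussian rows $x_j=(a_j,x_j')$, and let $b_j$ be the first entry of $x_j'$. The gate $e_1$ and weight $e_2$ give $y_j=b_j\mathbb 1(a_j\ge0)$. Set
$$h=\alpha^{-1/3},\qquad I=\{j:|a_j|\le h\},\qquad z_j=\mathrm{sign}(a_jb_j)\mathbb 1(j\in I).$$
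Since $nh\ge d$, Chernoff bounds give $|I|\le2nh$ and $z^\top y\ge cnh$ with probability at least $1-2e^{-cd}$.

Given $I$, the $z_j$ with $j\in I$ are independent uniform signs, independent of the $x_j'$. Let $Y=\sup_{\|w\|_2\le1}|\sum_jz_j(w^\top x_j')_+|$. The contraction principle (Ledoux & Talagrand, 1991, Theorem 4.12) gives
$$\mathbb E\Psi(Y/2)\le\mathbb E\Psi\Big(\Big\|\sum_jz_jx_j'\Big\|_2\Big)$$
for convex increasing $\Psi$. With $\Psi(t)=e^{t^2/(4|I|)}$, the right side is at most $2^{d/2}$. So $Y\le4\sqrt{|I|d}$ with probability at least $1-e^{-d/2}$. On these events,
$$M(z)\le|I|h+Y\le8nh^2,$$
and (3) gives $\|y\|_R\ge c/h$. ∎

The vector $z/(8nh^2)$ has squared norm at most $1/(32d)$. Substituting it into (4) proves the statement following Theorem 4.2.

### D.2 Proof of Theorem 4.2(b): Upper Bound

By passing to subsequences, we may assume that $d\to\infty$ or that $d$ is fixed. Part (a) settles the first case, for both bounds.

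From now on $d$ is fixed and $\nu=d-1$. Constants may depend on $d$, the symbol $\lesssim$ hides powers of $\log n$, and all events have probability tending to one. By (8), $\delta\ge n^{-2/\nu}/\log n$.

Let $\nu\ge3$ and $h=n^{-1/3-1/\nu}$. Put $s_l=2^{-l}n^{-1/\nu}$ for $0\le l\le C\log n$. We claim that, uniformly in unit vectors $g$ and in $l$,
$$\#\{j:|x_j^\top g|\le h,\ \delta_j<s_l\}\lesssim1+n^2hs_l^\nu.\tag{9}$$
It suffices to prove this with width $2h$ for each $g$ in an $h$-net, which has polynomial size.

Call an ordered pair $(j,i)$ *close* if $|x_j^\top g|\le2h$ and $(1-\rho_{ij}^2)^{1/2}<s_l$. The probability that there are $t$ disjoint close pairs is at most $(Cn^2hs_l^\nu)^t/t!$. For $t\ge C'(n^2hs_l^\nu+\log n)$, this is small enough for the union bound. By (7), each index belongs to $O(\log n)$ close pairs. Every close pair meets a maximal disjoint family, and (9) follows.

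The residual $\bar y$ of Proposition 3.1 has entries of size at most $1$ and is supported where $|x_j^\top g|\le h$. Split it into the classes $\{\delta_j\ge s_0\}$ and $\{s_l\le\delta_j<s_{l-1}\}$ for $l\ge1$. By (7) and (9), class $l$ has $\lesssim1+n^2hs_l^\nu$ elements. Apply Proposition 3.2 at scale $\max\{s_l,\delta\}$:

- If $n^2hs_l^\nu\ge1$, the $\ell_2$ bound gives cost $\lesssim(n^2hs_l^{\nu-3})^{1/2}\le(n^2hs_0^{\nu-3})^{1/2}=1/h$.
- Otherwise, the $\ell_1$ bound gives cost $\lesssim1/\delta\lesssim n^{2/\nu}\le1/h$.

Hence $\Gamma\lesssim1/h$.

For $\nu\le2$, take $h=1/n$ instead. By (7), the residual has $O(\log n)$ non-zero entries, so $\Gamma\lesssim n+n^{2/\nu}\le2n^{2/\nu}$. ∎

### D.3 Proof of Theorem 4.2(b): Lower Bound

The events $\{\|x_i-x_j\|_2\le n^{-2/\nu}\log n\}$ are pairwise independent, and their expected number diverges. By Chebyshev's inequality, one of them occurs. Theorem 3.3 then settles $\nu\le2$.

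Let $\nu\ge3$. We refine the dual vector of Appendix D.1 by cancelling most of it against nearby examples. Fix an integer $J\ge1$, on which constants may depend.

**Coordinates.** Rescale each row with positive last coordinate to $(p_j,1)$, where $p_j=(a_j,\xi_j)\in\mathbb R\times\mathbb R^{\nu-1}$. The other rows receive dual weight zero. The density of $p_j$ is even in $a$, and is bounded above and below on compact sets. The gate $e_1$ and weight $e_d$ give the labels $y_j=\mathbb 1(a_j\ge0)$.

A neuron of norm at most one is a function $\omega_+$, where $\omega$ is affine in $p$. Let $\theta\le1$ be the norm of its slope in $\xi$. By continuity we may assume $\theta>0$.

Set
$$h=n^{-1/3-1/\nu},\qquad r=(C_1\log n/n)^{1/\nu},\qquad I=\{j:|a_j|\le h,\ \xi_j\in[0,1]^{\nu-1}\}.$$
Call $p_j$ a *reference point* if $a_j<-h$. Reference points have label zero.

For $0\le l\le J$, define
$$\tau_l=r^{l/(2J)},\qquad t_l=r\tau_l,\qquad s_l=r\tau_l^{-1/(\nu-1)},\qquad w_l=r\tau_l^{-2}.$$
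Let $\Lambda=r^{-1/J}$, so that $w_{l+1}=\Lambda w_l$. Since $\nu\ge3$,
$$t_ls_l^{\nu-1}=r^\nu,\qquad t_l^2w_l=r^3,\qquad s_l^4/w_l\le r^3,\qquad s_l^2/w_l\le r,\qquad s_l\le w_l\le1.\tag{10}$$
Also $w_J=1$ and $t_J=r^{3/2}\gg h$.

**Reconstruction operators.** All points used below lie in a fixed bounded region. For $p=(a,\xi)$ with $a\le0$, consider the box
$$p+[-t_l,-t_l/2]\times[-s_l,s_l]^{\nu-1}.$$
In coordinates that rescale this box to a cube, fix small sub-boxes around the vertices of a non-degenerate simplex. For large $C_1$, (7) and (10) show that each sub-box contains a reference point. Choose the one of smallest index in each.

Let $Q_lF(p)$ be the value at $p$ of the affine interpolant of $F$ at these $\nu+1$ points. Its coefficients are bounded by $C$. Let $B_lF(p)$ be the average of $F$ over $p+\{0\}\times[-w_l,w_l]^{\nu-1}$. Both operators preserve affine functions. Put
$$E_l=\mathrm{Id}-B_lQ_l,\qquad\mathcal R=E_0E_1\cdots E_J.$$
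Then $(\mathrm{Id}-\mathcal R)F(p)$ is a linear combination of values of $F$ at reference points, with total absolute weight at most $C$.

Write $\|F\|_0^2=\int_{[0,1]^{\nu-1}}F(0,\xi)^2\,d\xi$. We will show that every neuron satisfies
$$\|\mathcal R\omega_+\|_0^2\lesssim\Lambda^3r^3,\qquad|\mathcal R\omega_+(0,\xi)|\le C\Lambda r.\tag{11}$$

**Sampling estimate.** Say that $F$ has *type* $(A,b)$ if $|F|\le CA\,\mathbb 1(|\omega|\le Cb)$. We claim that if $b\ge\theta w_l$, such an $F$ satisfies
$$\|E_0\cdots E_{l-1}F\|_0^2\lesssim A^2b/\theta.\tag{12}$$
Expand the product. The identity term obeys (12) by the volume bound for a slab. Any other term is, up to sign, of the form $B_{i_1}Q_{i_1}\cdots B_{i_m}Q_{i_m}F$ with $i_1<\dots<i_m<l$. Its value at $(0,\xi)$ is $\sum_jc_j(\xi)F(p_j)$, where $\sum_j|c_j(\xi)|\le C$ and only reference points with $|a_j|\le Ct_{i_1}$ appear.

The coefficient of $F(p_j)$ in $B_iQ_iF(p)$ has size at most $C(s_i/w_i)^{\nu-1}$. It vanishes unless $p\in p_j+[0,t_i]\times[-2w_i,2w_i]^{\nu-1}$. For a single factor, this gives $\int|c_j|\,d\xi\le Cs_{i_1}^{\nu-1}$.

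By (7), the last box contains at most $Cnt_iw_i^{\nu-1}$ reference points. Each further factor therefore multiplies the bound by at most $Cnt_is_i^{\nu-1}=O(\log n)$. Hence $\int|c_j|\,d\xi\lesssim s_{i_1}^{\nu-1}$ in general.

Again by (7), at most $C(nt_{i_1}b/\theta+\log n)$ of the points that appear lie in the support of $F$. By Cauchy–Schwarz, the squared norm of the term is
$$\lesssim A^2s_{i_1}^{\nu-1}(nt_{i_1}b/\theta+1)\lesssim A^2b/\theta,$$
where we used $s_{i_1}^{\nu-1}\le w_l\le b/\theta$. This proves (12).

**Proof of (11).** Let $V_l=B_l(\mathrm{Id}-Q_l)$ and $U_l=\prod_{i=l}^J(\mathrm{Id}-B_i)$, with $U_{J+1}=\mathrm{Id}$. Telescoping gives
$$\mathcal R=U_0+\sum_{l=0}^JE_0\cdots E_{l-1}V_lU_{l+1}.$$
Each $U_l$ is a signed mixture of translations in $\xi$, of total mass at most $2^{J+1}$. Translating a neuron changes only its intercept, and the estimates below are uniform in the intercept. By Minkowski's inequality, we may therefore drop a trailing factor $U_i$ from any term.

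For $U_0=(\mathrm{Id}-B_0)U_1$, the function $(\mathrm{Id}-B_0)\omega_+$ has type $(\theta r,\theta r)$, which gives both bounds in (11). For term $l$, abbreviate $t=t_l$, $s=s_l$ and $w=w_l$. There are three cases.

- *$\theta\ge t/w$.* Put $e=t+\theta s\le2\theta w$. The function $(\mathrm{Id}-Q_l)\omega_+$ has type $(e,e)$. After averaging, $V_l\omega_+$ has type $(e^2/(\theta w),\theta w)$. By (10), its height is at most $Cr$. By (12), the term has squared norm $\lesssim e^4/(\theta^2w)\le C(t^2w+s^4/w)\le Cr^3$.

- *$\theta<t/w$ and $l<J$.* Write $U_{l+1}=(\mathrm{Id}-B_{l+1})U_{l+2}$. The function $V_l(\mathrm{Id}-B_{l+1})\omega_+$ has type $(\theta\Lambda w,\ t+\theta\Lambda w)$. Its height is at most $C\Lambda r$. By (12), the term has squared norm $\lesssim\theta t\Lambda^2w^2+\theta^2\Lambda^3w^3\le2\Lambda^3r^3$.

- *$\theta<t/w$ and $l=J$.* Here $|V_J\omega_+|\le Ct_J=Cr^{3/2}$ everywhere.

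The operators $E_i$ increase sup norms by at most a constant factor, so (11) follows.

**The dual vector.** Condition on $I$ and on all rows outside $I$. This fixes $\mathcal R$, and we may assume $|I|\asymp nh$. The points in $I$ are i.i.d., each $\xi_j$ has bounded density, and $\varepsilon_j=\mathrm{sign}(a_j)$ is a uniform sign independent of $\xi_j$. Define $z$ by requiring, for all $F$,
$$\sum_jz_jF(p_j)=\sum_{j\in I}\varepsilon_j\big[F(p_j)-(\mathrm{Id}-\mathcal R)F(0,\xi_j)\big].$$
Since reference points have label zero, $z^\top y=\#\{j\in I:a_j>0\}\ge cnh$.

For a neuron $F=\omega_+$, the right side differs from $\sum_{j\in I}\varepsilon_j\mathcal R\omega_+(0,\xi_j)$ by at most $|I|h$. Each summand here is $C$-Lipschitz in the weights of the neuron. Bernstein's inequality, (11), and a union bound over an $n^{-2}$-net of the unit ball give
$$M(z)\lesssim nh^2+\sqrt{nh\Lambda^3r^3}+\Lambda r\lesssim\Lambda^{3/2}nh^2.$$
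The last step uses $nh^2=n^{1/3-2/\nu}$ and $\nu\ge3$. By (3),
$$\Gamma\gtrsim\Lambda^{-3/2}/h\ge n^{1/3+1/\nu-1/J}.$$
Since $J$ is arbitrary, the proof is complete. ∎
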